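# Exact Distributionally Robust Chance Constraints for Log-Concave Distributions with Skewed Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Mathieu, and Jiang approximated a distributionally robust (DR) chance constraint over log-concave distributions with a known mean and an ellipsoidal support centered at that mean. They left exact reformulation and skewed supports open. We settle both questions for a single linear constraint, in every dimension, for every compact convex support with the mean in its interior. A truncated exponential distribution on a line segment through the mean gives a lower bound on the required safety margin. We prove that the best such lower bound is exact. This yields an exact convex reformulation involving two evaluations of the support function and one universal function of two variables. For skewed supports, projecting the ambiguity set onto the constraint normal is not exact. In a two-dimensional example with risk level $\epsilon\le1/4$, projection overstates the margin by a factor of order at least $1/(\epsilon\log(1/\epsilon))$.**

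***Index Terms*—Chance constraint, log-concave distribution, distributionally robust optimization, skewed support, localization**

## I. Introduction

A wind plant produces between zero and its rated capacity, and its forecast is rarely midway between the two. The support of the forecast error is therefore skewed about its mean. Li, Mathieu, and Jiang [1] introduced log-concavity into DR optimal power flow for centered ellipsoidal supports. They reduced the problem to one dimension by a projection property and derived a sandwich approximation. Their open directions include an exact reformulation and skewed bounded supports.

The closest sharp results also reduce to one dimension. Truncated exponentials are classical extremizers in reliability theory [2]. Sharp log-concave tail bounds with known mean and variance are available for one tail [3], [4] and for two equal deviations [5]. The latter work also reformulates a centered two-sided chance constraint without support information. Letwin and Yaskin [6] sharply bound the volume of a cap of a convex body, using the distance from the centroid to one parallel supporting hyperplane. With skewed support, however, a feasible projected distribution need not lift to a log-concave distribution with the right mean vector. Localization [7], [8] reduces a problem with one moment constraint to line segments, but a known mean imposes $n$ constraints. The extension to several constraints [9] then allows $n$-dimensional extremizers.

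This paper makes three contributions. 1) We prove that line segments suffice for a linear chance constraint even when all $n$ coordinates of the mean are fixed, provided the support is compact and convex with the mean in its interior. 2) We deduce an exact convex reformulation with $n$ auxiliary variables. 3) We show that the loss from projection is unbounded as $\epsilon\to0$. We know of no earlier version of the first two results. The main new tool is a sharp inequality between the mean of a log-concave distribution and the mean of a boundary section.

Section II sets up the problem. Section III proves two properties that replace the projection property. Section IV gives the main theorem, Section V the example, and Section VI concludes.

## II. Distributionally Robust Chance Constraints

### A. Formulation

Let $\xi\in\mathbb R^n$ be random, and let $a=a(x)$ and $b=b(x)$ be affine in the design variable $x$. We study

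$$\inf_{\mathbb P\in\mathcal D}\mathbb P(a^T\xi\le b)\ge1-\epsilon. \tag{1}$$

### B. Ambiguity Set

Let $\Xi$ be compact and convex, with $\mu$ in its interior. The set $\mathcal D$ consists of all log-concave distributions on $\Xi$ with mean $\mu$. As in [1], lower-dimensional distributions are allowed. Put $K=\Xi-\mu$ and $h(z)=\max_{v\in K}z^Tv$.

We assume $0<\epsilon<1-1/e$. For larger $\epsilon<1$, Grünbaum's inequality $\mathbb P(a^T\xi\le a^T\mu)\ge1/e$ and the point mass at $\mu$ reduce (1) to $a^T\mu\le b$.

For $s\in\mathbb R$, let $\tau_s$ have density $f_s(\tau)=se^{s\tau}/(e^s-1)$ on $[0,1]$. Its mean and $(1-\epsilon)$-quantile are

$$p=p(s)=\frac1{1-e^{-s}}-\frac1s,\qquad q=\frac{\log(\epsilon+(1-\epsilon)e^s)}{s},$$

with limits taken at $s=0$. Write $\sigma^2$ for its variance, and set

$$A=\frac qp,\quad B=\frac{1-q}{1-p},\quad \rho(s)=(1-p)f_s(1),\quad R=\frac{p(1-p)}{\sigma^2}.$$

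Direct calculation gives

$$R=\frac{s(\sinh s-s)}{\cosh s-1-s^2/2}-1=3+2\,\mathbb E[i], \tag{2}$$

where the random integer $i\ge0$ has weights $c_i=24s^{2i}/(2i+4)!$. Thus $R\ge3$, and $R$ is even and increasing in $|s|$.

**Definition 2.1:** A *needle* in $\mathcal D$ is the distribution of $\mu+(\tau_s-p)w$, where $w\in K_s:=\{w:-pw\in K,\ (1-p)w\in K\}$.

We use the following standard facts; see [10], [11] for background.

- Log-concavity is preserved by affine maps, convolution, log-concave reweighting, and weak limits. Under weak convergence, moments converge. One-dimensional densities converge away from the endpoints of a nondegenerate limiting support.
- If $X\ge0$ has a log-concave density $g$, then $g(0+)\mathbb EX\le1$, and $\mathbb EX\le C_j(\mathbb EX^j)^{1/j}$ for $j>0$. Also $\mathbb EX^2\le2(\mathbb EX)^2$, strictly if $X$ is bounded. If $X\le1$, its variance is at most $1/12$.
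- The difference of two densities with equal means cannot change sign exactly once. If its sign pattern is $(+,-,+)$, the first density gives every convex function the larger expectation.

## III. Section and Unimodality Properties

Symbols introduced within a subsection are local to it.

### A. Section Property

Let $(U,Y)$ be log-concave on $[0,\infty)^2$, with $\mathbb EY>0$. Define

$$N(\chi)=\lim_{\delta\downarrow0}\delta^{-1}\mathbb E[\chi(U);Y\le\delta].$$

For log-concave $\chi$ of polynomial growth, this limit exists, being the value at $0+$ of a log-concave weighted marginal density. We write $\mathbb E[U\mid Y=0]=N(u)/N(1)$.

**Lemma 3.1:** If $N(1)\,\mathbb EY\ge\rho(s)$, then $\mathbb EU\ge p(s)\,\mathbb E[U\mid Y=0]$.

Both inequalities are equalities for $(U,Y)=(\tau_s,1-\tau_s)$.

*Proof:* Rescale so that $\mathbb EY=1-p(s)$ and $\mathbb E[U\mid Y=0]=1$; the case of a zero conditional mean is trivial. Then $N(1)\ge f_s(1)$, and we must show $\mathbb EU\ge p(s)$.

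**Step 1: A moment inequality.** For every $j>0$ and every pair $(U,Y)$ as above,

$$N(u^{1+1/j})^j\,\mathbb EY^j\le M_j(\mathbb EU)^{j+1}, \tag{3}$$

where $M_j=\sup_sQ_j(s)$ and $Q_j(s)=f_s(1)^j\,\mathbb E(1-\tau_s)^j/p^{j+1}$. The supremum is finite because $Q_j$ has finite limits at $\pm\infty$.

We use the localization theorem of [8] in the following form. If two continuous functions have positive integrals under a log-concave distribution on a compact convex set, they also do under a point mass or a log-affine distribution on a segment in that set.

Let $k_\delta$ be a continuous probability density supported in $[0,\delta]$. By truncation and letting $\delta\downarrow0$, it suffices to prove

$$\big(\mathbb E[U^{1+1/j}k_\delta(Y)]\big)^j\,\mathbb E(Y-\delta)_+^j\le M_j(\mathbb EU)^{j+1}$$

for compactly supported distributions. A violation makes both $U^{1+1/j}k_\delta(Y)-cU$ and $(Y-\delta)_+^j-M_jc^{-j}U$ have positive integrals for some $c>0$. Hence some log-affine segment also violates the inequality.

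On that segment $Y$ is nonconstant, with density $g$. The first expectation is at most $u_0^{1+1/j}g(y_0)$ for some point $(u_0,y_0)$ of the segment with $y_0\le\delta$. Conditionally on $Y\ge y_0$, we have $Y=y_0+\ell(1-\tau_{s'})$ and $U\ge u_0\tau_{s'}$ for some $\ell,s'$. Substitution gives the inequality with constant $Q_j(s')$, a contradiction.

**Step 2: The case $s\ge0$.** We show that each $s\ge0$ maximizes $Q_j$ for some $j\ge1$.

Let $I_r=\int_0^1\nu^re^{-s\nu}d\nu$, so that $Q_j=I_j/(I_0-I_1)^{j+1}$. The identities $(j+1)I_j=e^{-s}+sI_{j+1}$ and $s(I_1-I_2)=I_0-2I_1$ show that $-Q_j'$ has the sign of

$$e^s\big(e^sI_{j+1}I_1-I_1+I_2\big)=\sum_{k\ge0}\frac{d_ks^k}{(k+3)!}, \tag{4}$$

where

$$d_k=\sum_{i=0}^k\frac{(k+3)(k+2)\cdots(k+3-i)}{(j+2)(j+3)\cdots(j+2+i)}-(k+1).$$

Each summand, extended by zero to $k<i$, is a convex sequence on $k\ge1$. If $d_1\ge0$, then $j<2$, and so $d_2-d_1>\frac14+\frac8{20}+\frac{60}{120}-1>0$. For $j>1$ we have $d_0<0$, so the coefficients change sign once, from negative to positive. Thus (4) has just one positive zero. For $j=1$, we have $d_0=0$ and all other coefficients are positive.

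Next,

$$(\log\rho)'=\kappa(s)(\log p)',\qquad \kappa(s)=R-\frac p{1-p}. \tag{5}$$

By (2), $\kappa$ decreases on $(-\infty,0]$ to $\kappa(0)=2$. Hence $Q_1=\rho/p^2$ increases for $s<0$. So does $Q_j$ for $j>1$, since (4) decreases in $j$. For $s>0$, $Q_1$ decreases, so $\kappa(s)<2$. In particular $M_1=Q_1(0)=2$.

Given $s>0$, expression (4) is positive at $j=1$ and negative for large $j$. Choose $j>1$ at which it vanishes. Then $s$ maximizes $Q_j$. For $s=0$, take $j=1$.

The density of $Y$ is log-concave and starts at or above that of $1-\tau_s$. Their difference is therefore zero or has sign pattern $(+,-,+)$, so $\mathbb EY^j\ge\mathbb E(1-\tau_s)^j$. Jensen's inequality gives $N(u^{1+1/j})\ge f_s(1)$. Now (3) yields $\mathbb EU\ge p(s)$.

**Step 3: An extremal problem for $s<0$.** Fix $\kappa=\kappa(s)>2$, and put $t=1-1/\kappa$ and $\chi(u)=\kappa(u-t)_+$. By (5) and Step 2, $s$ maximizes $\rho/p^\kappa$. Call the maximum $M$; evaluation at zero gives $M\ge2^{\kappa-1}$. Jensen's inequality gives $N(\chi)\ge f_s(1)$. It therefore suffices to prove, for every log-concave pair with positive means,

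$$\Theta:=\frac{N(\chi)\,\mathbb EY}{(\mathbb EU)^\kappa}\le M. \tag{6}$$

Suppose that $\sup\Theta>M$. We first show that the supremum is attained. For every $r>1$, $\chi(u)/u^r$ is bounded, so (3) gives $\Theta\le C_r(\mathbb EU)^{r-\kappa}$. Along a maximizing sequence with $\mathbb EY=1$, the value $\mathbb EU$ thus stays in a compact subset of $(0,\infty)$, and a subsequence converges weakly.

It remains to check that $N(\chi)$ is upper semicontinuous. The function $\chi$ is the uniform decreasing limit of the positive log-concave functions $\eta\log(1+e^{\kappa(u-t)/\eta})$, so it suffices to treat these. Let $\Psi_k\to\Psi$ be the corresponding weighted marginal densities. If the support of $\Psi$ starts at zero, use $\Psi_k(0+)\le\Psi_k(\delta)^2/\Psi_k(2\delta)$. Otherwise, eventually $\Psi_k(0+)\le\Psi_k(\delta)$ for small $\delta$. Letting $k\to\infty$ and then $\delta\downarrow0$ proves semicontinuity.

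Among the maximizers with one fixed mean vector, choose one that maximizes a strictly convex, weakly continuous functional. Since $N(\chi)$ is linear, this maximizer is not a mixture of two distinct log-concave distributions with that mean.

It cannot lie on a line $U=u+dY$. If $d\ge0$, then $\Theta\le\chi(u)/u^\kappa\le1$. If $d<0$, replace the distribution of $Y$ by the log-affine one on $[0,u/|d|]$ with the same mean. The density at zero does not decrease, since otherwise the densities would cross exactly once. Thus $\Theta\le M\chi(u)/u^\kappa\le M$.

So the maximizer has a density $F$ on a closed convex planar set $S$. We use a splitting argument in the manner of [9]. Give the epigraph $\{(U,Y,v):v\ge-\log F\}$ the density $e^{-v}$. By the Borsuk–Ulam theorem, some plane through a fixed interior point splits it into two parts with the same mean of $(U,Y)$. Both marginals are log-concave, so both are proportional to $F$. The plane is therefore a graph $v=\ell(U,Y)$, and $\min(F,e^{-\ell})$ is a constant fraction of $F$, less than one. Hence

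$$F=\exp(\theta_0+\theta_1U+\theta_2Y)\quad\text{on }S.$$

**Step 4: The support is a polygon.** Write $J=N(\chi)$. Stationarity under rescaling of $U$ gives

$$J=N(1_{u>t})=N(u1_{u>t})\le N(u^2).$$

By (3) with $j=1$, $2^{\kappa-1}<\Theta\le2(\mathbb EU)^{2-\kappa}$, so $\mathbb EU<1/2$. From now on write $p=\mathbb EU=p(\bar s)$, and rescale $Y$ to have mean $1-p$. Since $\Theta>M$,

$$J>f_{\bar s}(1). \tag{7}$$

Set $c_1=\kappa(1-p)/p$, $c=(\kappa-2)(1-p)>0$, and

$$W=\frac{c_1U-Y-c}{1-p}.$$

Under a change of the density followed by normalization, the first variation of $\log\Theta$ is

$$\frac{\delta N(\chi)}J-\int W\,\delta F. \tag{8}$$

We have $\mathbb EW=1$, and tilting by $e^{\pm\delta Y}$ gives

$$\mathbb E[WY]=0. \tag{9}$$

In particular, the line $W=0$ meets the interior of $S$. We will contradict (9).

No extreme point of $S$ has $W>0$ and $Y>0$, because removing a small cap there would increase $\Theta$. Hence $\partial S\cap\{W>0,Y>0\}$ lies on finitely many supporting lines. They cut a possibly unbounded polygon $S'\supseteq S$ from the quadrant, and $W\le0$ on $S'\setminus S$. If $S'\ne S$, extend $F$ to the points of $S'$ within distance $\delta$ of $S$. All relevant integrals change by $O(\delta)$, while (8) is at least a positive multiple of $\delta$. Thus $S=S'$.

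Call an edge *free* if it is not on an axis. Every free edge $E$ meets $\{W>0\}$ and can be translated and rotated in both directions. It must end at a point $(u,0)$ with $u>t$. Otherwise (8) would give $\int_EW\psi F=0$ for every affine $\psi$, which fails for $\psi=W$. Stationarity therefore reads

$$\int_EW\psi(Y)F\,dY=\frac{\chi(u)F(u,0)\psi(0)}J\quad\text{for affine }\psi. \tag{10}$$

Integrate $\partial_U(W\psi F)$ over $S$, and subtract the integral of $\psi(0)\partial_U(\chi F)/J$ over its bottom side. The free-edge terms cancel by (10). The terms containing $\theta_1$ cancel because $\mathbb E[W\psi]=\psi(0)$. What remains is

$$\int_{S\cap\{U=0\}}\frac{Y+c}{1-p}\,\psi F\,dY=\frac\kappa p\psi(1-p)-\kappa\psi(0)=c_1\psi(1).$$

Thus $S$ meets the $Y$-axis in an interval with endpoints $y_1<1<y_2\le\infty$.

Consider a free edge from $(u,0)$ to $(0,y)$. For convex $\psi$, (10) holds with $\le$. To see this, subtract the affine function agreeing with $\psi$ at $Y=0$ and at the zero of $W$; the remainder has sign opposite to $W$. Choose $\psi$ so that $\psi F=f_{\bar s}(1-Y/y)/y$. With (7), this gives $\chi(u)-y+1<\chi(u)/y$, or

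$$(y-1)(y-\chi(u))>0. \tag{11}$$

**Step 5: No polygon is stationary.** Parametrize a segment by $((1-\nu)u,\nu y)$, $0\le\nu\le1$. Along it, $F\propto e^{\lambda\nu}$ with $\lambda=\theta_2y-\theta_1u$. Let $\zeta(\lambda)=\mathbb E\nu/\mathbb E(1-\nu)$ under the density proportional to $\nu e^{\lambda\nu}$. Then $-\int_0^1W\nu F\,d\nu$ has the sign of

$$D(u,y)=(y+c)\zeta(\lambda)-(c_1u-c).$$

The function $\zeta$ is increasing. Integration by parts gives $1/\zeta=(1/\Lambda-\lambda)/2-1$, where $\Lambda=\int_0^1(1-\tau)^2e^{-\lambda\tau}d\tau$. The strict second-moment inequality says $\Lambda\Lambda''<2\Lambda'^2$. Hence $(1/\zeta)''>0$, that is, $\zeta\zeta''<2\zeta'^2$.

It follows that *$D$ has no interior local minimum along a straight path with $\dot u\ge0$, $\dot y>0$, and $\dot\lambda<0$.* Indeed, at a critical point $\dot y\zeta\ge(y+c)\zeta'|\dot\lambda|$, so

$$\ddot D=2\dot y\zeta'\dot\lambda+(y+c)\zeta''\dot\lambda^2\le(y+c)\dot\lambda^2\left(\zeta''-2\zeta'^2/\zeta\right)<0.$$

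If $y_1>0$, a free edge joins $(0,y_1)$ to a point $(u_1,0)$, and (10) gives $D(u_1,y_1)=0$. If $y_1=0$, put $u_1=t$. Removing the triangle with vertices $(0,0),(t,0),(0,\delta)$ then gives $D(u_1,0)\ge0$. In both cases, using (11),

$$D(u_1,y_1)\ge0,\qquad y_1\le\chi(u_1),\qquad y_1<1.$$

There are three scenarios for the rest of the boundary.

- **Scenario 1: A free edge joins $(u_2,0)$ to $(0,y_2)$.** Here $u_2>u_1$, $D(u_2,y_2)=0$, and $y_2>\max\{1,\chi(u_2)\}$. Put $\zeta_*=(c_1-c)/(1+c)$. The definitions give $c_1/\kappa<\zeta_*$ and, for $u\ge t$, $c_1u-c=c_1-c+(c_1/\kappa)(\chi(u)-1)$. Therefore
$$\zeta(\lambda_1)\ge\frac{c_1u_1-c}{y_1+c}>\zeta_*>\frac{c_1u_2-c}{y_2+c}=\zeta(\lambda_2).$$
So $\lambda_1>\lambda_2$, and $D>0$ inside the straight path from $(u_1,y_1)$ to $(u_2,y_2)$. The corresponding segments sweep out $S$ with Jacobian $(1-\nu)\dot uy+\nu u\dot y$. This increases in $\nu$, because $y_1/u_1\le1<y_2/u_2$. As $W$ decreases in $\nu$, inserting the Jacobian keeps $\int W\nu F\,d\nu$ negative. Thus $\mathbb E[WY]<0$.

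- **Scenario 2: A free ray leaves $(u_2,0)$ in direction $(d,1)$, $d\ge0$.** Integrability gives $\theta_2<0$. Also $\theta_1<0$: otherwise every horizontal section would have mean at least $u_2/2>1/2$. Consider rays whose starting point $u$ and direction parameter $d'$ interpolate linearly from $(u_1,0)$ to $(u_2,d)$. On each, $\int WYF\,dY$ has the sign of
$$(|\theta_1|d'+|\theta_2|)(c_1u-c)-2(1-c_1d').$$
This increases strictly along the interpolation and vanishes at its end by (10). It is therefore negative before the end, and $W$ decreases along every ray. Its initial value gives $\lim_{y\to\infty}D(u_1,y)=2/|\theta_2|-(c_1u_1-c)>0$. Hence $D(u_1,y)>0$ for all $y>y_1$. These segments and the rays sweep out $S$, with Jacobians nondecreasing in $Y$. Again $\mathbb E[WY]<0$.

- **Scenario 3: There is no further free edge.** Let $\psi=e^{-(U+Y)/L}/F$, which is convex. The perturbation $Fe^{-\delta\psi}$ and (8) give $\int_SW\psi F\le J^{-1}\int_{S\cap\{Y=0\}}\chi\psi F$. As $L\to\infty$, the left side is asymptotic to $L^3(c_1-1)/(1-p)>0$. The right side is $O(L^2)$.

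Each scenario is contradictory, which proves (6). ■

### B. Unimodality Property

**Lemma 3.2:** The set $\mathcal I=\{s:q>p\}$ is a nonempty open interval. For $\alpha,\beta\ge0$, not both zero, $G=\alpha(A-1)+\beta(1-B)$ is strictly quasiconcave on $\mathcal I$.

*Proof:* Primes denote derivatives in $s$ at fixed $\epsilon$. Write $f=f_s$, $f_-=f(0)$, $f_+=f(1)$, and $C=\operatorname{Cov}(\tau_s,1_{\tau_s>q})$. Let $\mu_+$ and $\mu_-$ be the means of $\tau_s$ above and below $q$, and put

$$x=\frac{pC}{\epsilon\sigma^2}=R\,\frac{\mu_+-p}{1-p},\qquad y=\frac{(1-p)C}{(1-\epsilon)\sigma^2}=R\,\frac{p-\mu_-}p.$$

We have $p'=\sigma^2$ and $q'=C/f(q)$. Integration by parts gives $s(1-p)=1-f_-$ and

$$\begin{aligned}sC&=(1-\epsilon)f_+-qf(q)=(1-q)f(q)-\epsilon f_-,\\ s\sigma^2&=1-p-pf_-=(1-p)f_+-p.\end{aligned} \tag{12}$$

Consequently,

$$A'=-\frac{\sigma^2(1-\epsilon)f_+}{p^2f(q)}(1-y),\qquad B'=-\frac{\sigma^2\epsilon f_-}{(1-p)^2f(q)}(x-1). \tag{13}$$

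At $q=p$, we have $x\ge R/2>1$ if $s\ge0$, and $y\ge R/2>1$ if $s\le0$. So $q-p$ crosses zero only upward. Since $\mathbb P(\tau_s>p)\to1-1/e$ as $s\to\infty$, the first assertion follows.

**Step 1: Reduction to one inequality.** Write $G=(A-1)(\alpha+\beta p/(1-p))$. At a critical point in $\mathcal I$, this shows $A'\le0$, so $y\le1$. Put $m=R-3$ and $\omega=-R(\log y)'$. Then $R(\log x)'=1-\omega$. By (13), when $x>1$, the derivative $(A'/B')'$ has the sign of

$$T=m(x-1)(1-y)+\omega(x-y)-(1-y).$$

We show that $q>p$ and $y\le1$ imply $x>1$ and $T>0$. Since $G'=B'(\alpha A'/B'-\beta)$, every critical point is then a strict local maximum, which proves the lemma.

**Step 2: Bounds on $R$.** Let $b=s^2/28$. In (2), $sR'=4\operatorname{Var}(i)$ and $(i+1)c_{i+1}\le bc_i$. Hence $\mathbb Ei\le b$, $\mathbb E[i(i-1)]\le b\,\mathbb Ei$, and $\sum c_i\le e^b$. For $b\le1$, these give $\operatorname{Var}(i)\le b$. Thus

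$$R'\le s/7\qquad(0\le s\le4). \tag{14}$$

The pairwise formula for variance gives $\operatorname{Var}(i)\ge(c_1+4c_2+9c_3+c_1c_2)e^{-2b}$. So for $s\ge0$,

$$R'\ge\tfrac{2s}{15}\eta(s),\qquad \eta(s)=\left(1+2b+\tfrac{28}{15}b^2\right)e^{-2b}.$$

The function $\eta$ is decreasing and log-concave, with $\eta(3)>0.96$ and $\eta(6)>0.5$. Therefore

$$|R'|\ge0.128\min\{|s|,3\}\qquad(|s|\le6). \tag{15}$$

Integration gives $m\ge0.064s^2$ for $|s|\le3$, and $m\ge0.06s^2$ for $|s|\le4$. Also $R(4)>4$ by (2). Finally, $\sigma\le\min\{p,1-p\}$ gives $R\ge\max\{p/(1-p),(1-p)/p\}$.

**Step 3: Bounds on $\omega$.** Differentiating (12) yields $sC'=f_-q\epsilon-(1+f_-)C$. For $s\ne0$, it follows that

$$\gamma:=\omega+R'=\frac Rs\left(\frac1p-\frac{f_-q\epsilon}C\right),\qquad s\omega=\frac{Rf_-p^2}{\sigma^2}\left(1-\frac1R-\frac Ax\right). \tag{16}$$

Fix $s$ and regard $\epsilon=(f_+-f_-e^{sq})/s$ and $C$ as functions of $q\in\mathbb R$. Both $C$ and $\gamma C$ lie in $\mathcal V=\operatorname{span}\{1,q,e^{sq},qe^{sq}\}$. The function $C$ has simple zeros at $0$ and $1$, where $\gamma$ equals $0$ and $1$, respectively.

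The two five-dimensional spaces below have no nonzero element with more than four real zeros, counted with multiplicity, by Rolle's theorem.

For $s>0$, $(\gamma-q)C$ lies in $\mathcal V+\mathbb Rq^2e^{sq}$. It has double zeros at $0$ and $1$ and is positive for large $q$. Hence $\gamma\ge q$ on $(0,1)$. This extends to $s=0$ by continuity.

For $s=-\lambda<0$, put $\bar q=(e^{\lambda q}-1)/(e^\lambda-1)$. The same argument applies to $(\gamma-\bar q)C\in\mathcal V+\mathbb Re^{-sq}$; it is positive for large $q$ because $C\to-f_-f_+/s^2$. Together with Hoeffding's lemma, this gives

$$\gamma\ge\bar q>0,\qquad \bar q\ge q-\lambda/8\qquad(0<q<1). \tag{17}$$

**Step 4: The case $s\ge0$.** Here $\mu_+\ge(1+q)/2$ and $\mu_-=q\,p(sq)\le qp$. Also $R(1-p)\ge\max\{3(1-p),p\}\ge3/4$. Thus

$$x\ge R(1-B/2),\qquad y\ge R(1-p)B\ge3B/4.$$

So $x+2y\ge3$, and $B<1$ gives $x-1\ge(1+m)/2$. Since $A\le2-B$, we also have $x\ge RA/2$. For $s>0$, (16) now gives $\omega>0$; for $s=0$, use $\omega\ge q$. This settles $y=1$. For $y<1$,

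$$\frac T{1-y}\ge\frac{m(1+m)}2+3\omega-1.$$

The right side is positive for $s\ge4$. For $s\le4$, concavity of $p$ on $[0,\infty)$ and $p(4)>3/4$ give $p\ge1/2+s/16$. By (14), $\omega\ge p-s/7$. The right side is then at least $0.03s^2-\frac{27}{112}s+\frac12$, which has negative discriminant.

**Step 5: The case $s=-\lambda<0$.** At fixed $s$, $y$ decreases and $x$ increases in $q$. Let $q_0\le q$ be the value at which $y=1$, and put $\hat p=p+\sigma^2/p$. We claim $q_0\ge\hat p$.

Let $\mathbb E_1$ denote expectation given $\tau_s<q_0$, and $\mathbb E_2$ expectation under the density $(1-\tau)f/(1-p)$. These distributions have equal means. The second density minus the first has sign pattern $(+,-,+)$, so $(\mathbb E_1-\mathbb E_2)[\tau(1-\tau)]\ge0$. By (12), $q_0f(q_0)/\mathbb P(\tau_s<q_0)=p/(1-p)$. Integration by parts therefore gives

$$s(\mathbb E_1-\mathbb E_2)[\tau(1-\tau)]=\frac{p(\hat p-q_0)}{1-p},$$

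which proves the claim.

Let $v=\lambda(1-\hat p)=1/p-2\le R-1$. Evaluate $x$ at $q=\hat p$, and use that $r\,p(-r)=1-r/(e^r-1)$ increases in $r$. We obtain

$$x-1\ge(R-1)\,p(-v)\ge(R-1)\,p(1-R)\ge2\,p(-2)>2/3,$$

where $p(\cdot)$ is the mean function. By (17), $\omega=\gamma+|R'|>0$, which settles $y=1$. For $y<1$, the inequality $x-y\ge x(1-y)$ shows that it suffices to prove

$$\tfrac25m+\omega>\tfrac35. \tag{18}$$

The derivative of $\hat p$ is the variance of a log-concave distribution on $[0,1]$. Hence $q\ge\hat p\ge2/3-\lambda/12$. For $\lambda\le3$, (15) and (17) give

$$\tfrac25m+\omega-\tfrac35\ge0.0256\lambda^2-\left(\tfrac5{24}-0.128\right)\lambda+\tfrac1{15}>0,$$

again by the discriminant. For $3\le\lambda\le6$, we have $m\ge0.576$ and $\omega\ge0.384$. For $\lambda\ge6$, we have $R\ge1/p-1\ge\lambda-1$, so $m\ge2$. Thus (18) holds in every case. ■

## IV. Main Results

### A. Exact Reformulation for Skewed Support

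For $\alpha,\beta\ge0$, define

$$\Gamma_\epsilon(\alpha,\beta)=\sup_{s\in\mathcal I}\ (q-p)\left(\frac\alpha p+\frac\beta{1-p}\right).$$

This function is convex, positively homogeneous, and nondecreasing in each argument. It depends on neither the support nor the dimension.

**Theorem 4.1:** Let $\Xi\subset\mathbb R^n$ be compact and convex, let $\mu$ be an interior point, and let $0<\epsilon<1-1/e$. The following are equivalent.

1. The DR chance constraint (1) holds.
2. Every needle in $\mathcal D$ satisfies $\mathbb P(a^T\xi\le b)\ge1-\epsilon$.
3. Some $z\in\mathbb R^n$ satisfies

$$a^T\mu+\Gamma_\epsilon\big(h(z),\,h(a+z)\big)\le b. \tag{19}$$

Constraint (19) is jointly convex in the design variable and $z$.

*Proof:* Assume $\mu=0$ and $a\ne0$; the case $a=0$ is immediate.

**Step 1: The lower bound from needles.** Replacing $(s,w)$ by $(-s,-w)$ leaves a needle unchanged, so we may take $a^Tw\ge0$. Statement 2 thus says that $b\ge\phi(a,\epsilon)$, where

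$$\phi(a,\epsilon)=\sup_{s\in\mathcal I}(q-p)H_s(a),\qquad H_s(a)=\max_{w\in K_s}a^Tw.$$

The support function of an intersection is an infimal convolution, so

$$H_s(a)=\min_z\left\{\frac{h(z)}p+\frac{h(a+z)}{1-p}\right\}. \tag{20}$$

By Lemma 3.2, $(q-p)H_s(a)$ is an attained minimum of strictly quasiconcave functions on $\mathcal I$. It is therefore strictly quasiconcave. It is positive and tends to zero at both ends of $\mathcal I$, so it has a unique maximizer.

Sion's minimax theorem [12] exchanges minimization of a convex function with maximization of a continuous quasiconcave function over a compact interval. Apply it on increasing compact subintervals of $\mathcal I$. The corresponding sets of $z$ with value at most $\phi$ are nonempty, compact, and nested. Hence

$$\phi(a,\epsilon)=\min_z\Gamma_\epsilon(h(z),h(a+z)).$$

So statements 2 and 3 are equivalent. Statement 1 clearly implies statement 2. It remains to prove the converse.

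**Step 2: A worst violation.** Suppose some distribution in $\mathcal D$ has a $(1-\epsilon)$-quantile $V(a,\epsilon)$ of $a^T\xi$ exceeding $\phi(a,\epsilon)$. Replace $\xi$ by $(1-\delta)\xi+\delta\xi'$, where $\xi'$ is independent and has a continuous density belonging to $\mathcal D$. For small $\delta$ the violation persists, and $\xi$ now has a continuous, compactly supported density. Then $V$ is continuously differentiable, with

$$\nabla_aV=\mathbb E[\xi\mid a^T\xi=V],\qquad \partial_\epsilon V=-1/g_a(V), \tag{21}$$

where $g_a$ is the density of $a^T\xi$.

Keep this distribution fixed, and maximize the upper semicontinuous ratio $V/\phi$ over $\|a\|=1$ and $0<\epsilon<1-1/e$. The maximum $L>1$ is attained, as neither end of the range of $\epsilon$ can be approached:

- Fix $s$ with $-pK/(1-p)\subseteq K$. Then $\phi\ge(1-B)h(a)$, while $V\le h(a)$. As $\epsilon\downarrow0$, $B\to0$.
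- Let $\Phi$ be the CDF of $a^T\xi$. Its logarithm is concave and, by bounded support, not affine on the support. Jensen's inequality gives $\log\Phi(0)>\mathbb E\log\Phi(a^T\xi)=-1$. By compactness of the sphere, $V<0$ for all $a$ when $\epsilon$ is near $1-1/e$.

From now on $(a,\epsilon)$ is a maximizer of the ratio, and $s$ is its unique optimal parameter from Step 1. Locally, $\phi$ is a maximum of the smooth functions $(q-p)a^Tw$ over a compact set of pairs $(s,w)$. By Danskin's theorem, its directional derivative is the largest directional derivative of an active function. The active gradients form a compact convex set, since $s$ is unique and the optimal $w$ form a face of $K_s$. As $V\le L\phi$ with equality here, $\nabla V/L$ belongs to that set.

Take the corresponding $w$, rescale $a$ so that $La^Tw=1$, and put $Z=a^T\xi+p$. By (21),

$$\begin{gathered}\mathbb EZ=p,\qquad \mathbb P(Z>q)=\epsilon,\qquad g(q)=f_s(q),\\ \mathbb E[\xi\mid Z=q]=L(q-p)w,\end{gathered} \tag{22}$$

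where $g$ is the density of $Z$.

**Step 3: Applying the section property on both sides.** Extend $f_s$ exponentially to $\mathbb R$. The function $\log(g/f_s)$ is concave and vanishes at $q$, so $g\le f_s$ on at least one side of $q$. On that side $Z$ and $\tau_s$ have equal mass, and hence $Z$ has the larger absolute first moment about $q$. Their means agree, so the same holds on the other side:

$$\mathbb E(q-Z)_+\ge\mathbb E(q-\tau_s)_+,\qquad \mathbb E(Z-q)_+\ge\mathbb E(\tau_s-q)_+. \tag{23}$$

Let $z$ attain (20), and put $\alpha=h(z)$ and $\beta=h(a+z)$. Then $\alpha+\beta>0$. Equality in (20) forces $-pz^Tw=\alpha$ and $(1-p)(a+z)^Tw=\beta$. Define

$$\psi=-z^T\big(\xi-L(Z-p)w\big).$$

By (22), $\mathbb E\psi=\mathbb E[\psi\mid Z=q]=0$. The vector in parentheses is orthogonal to $a$. Therefore the nonnegative variables $U_-=\alpha-z^T\xi$ and $U_+=\beta-(a+z)^T\xi$ satisfy $U_\pm=u_\pm(Z)+\psi$, where

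$$u_-(r)=\alpha\left(1+L\frac{r-p}p\right),\qquad u_+(r)=\beta\left(1-L\frac{r-p}{1-p}\right).$$

Condition on $Z<q$ and take $Y=1-Z/q$. By (22), its density at zero is $f_{sq}(1)$. By (23), its mean is at least $1-p(sq)$. Lemma 3.1 gives

$$\mathbb E[U_-\mid Z<q]\ge p(sq)\,u_-(q)\ge\mathbb E[Z/q\mid Z<q]\,u_-(q).$$

Since $u_-$ is affine and $u_-(0)=-(L-1)\alpha$, this becomes

$$\mathbb E[\psi;Z<q]\ge(L-1)\,\alpha\,\frac{\mathbb E(q-Z)_+}q.$$

On $Z>q$, use $U_+$, $Y=(Z-q)/(1-q)$, and the parameter $-s(1-q)$. The same argument gives

$$\mathbb E[\psi;Z>q]\ge(L-1)\,\beta\,\frac{\mathbb E(Z-q)_+}{1-q}.$$

Adding these inequalities yields $\mathbb E\psi>0$, a contradiction. ■

The exact margin $\phi(a,\epsilon)$ can thus be evaluated by a unimodal search in $s$, with one linear optimization over $K_s$ at each step. The optimal pair $(s,w)$ identifies a distribution that requires the whole margin.

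### B. The Symmetric Special Case

If $K=-K$, then $(q-p)H_s(a)=h(a)\min\{A-1,1-B\}$ on $\mathcal I$. At $s=0$, (13) holds with $x=3(1-\epsilon)$ and $y=3\epsilon$. For $\epsilon<1/3$, the point $s=0$ is therefore a local maximizer, and hence the global one. The margin is $(1-2\epsilon)h(a)$. In this range, the relaxing approximation in [1, Eq. (20)] is exact.

## V. Case Study

Consider two wind plants of unit capacity, one forecast near zero and the other near full output. Take

$$\Xi=[0,1]^2,\qquad \mu=(\epsilon,1-\epsilon),\qquad a=(1,1).$$

The smallest feasible margin $b-a^T\mu$ is the downward reserve needed to absorb excess wind. The *projected* ambiguity set consists of all log-concave distributions on $a^T\Xi$ with mean $a^T\mu$.

**Proposition 5.1:** For $0<\epsilon\le1/4$, the margins are as in Table I.

**TABLE I: Required reserve margin**

| Ambiguity set | Margin | At $\epsilon=5\%$ |
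|---|---|---|
| Mean and support only | $1$ | $1$ |
| Projected log-concave | $1-2\epsilon$ | $0.9$ |
| Log-concave set $\mathcal D$ | at most $\epsilon\log(1/\epsilon)/(1-\epsilon)$ | below $0.158$ |

*Proof:* For the first row, take $c<1$ close to one. Put mass $\epsilon/c$ at $(c,1)$ and the rest at $(0,1-\epsilon/(1-\epsilon/c))$. This distribution has mean $\mu$ and requires margin $c$. Margin one always suffices.

The second row follows from Section IV-B, since the projected support $[0,2]$ is symmetric about the projected mean.

For the third row, take $z=(-1,0)$ in (19). Then $h(z)=h(a+z)=\epsilon$, so the margin is at most $\epsilon\sup_sA$. The survival function of $\tau_s$ is log-concave, which gives

$$p\ge\int_0^q\epsilon^{r/q}\,dr=\frac{q(1-\epsilon)}{\log(1/\epsilon)}.$$

Hence $A\le\log(1/\epsilon)/(1-\epsilon)$. ■

As $\epsilon\to0$ in this family, both benchmarks reserve nearly the capacity of a whole plant, while the exact requirement tends to zero.

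## VI. Conclusions and Future Work

For a single linear chance constraint with compact convex support and a known interior mean, log-affine segments through the mean determine the exact worst-case margin over all log-concave distributions. No safe formulation based on this information can use a smaller margin than (19). The proof does not cover joint chance constraints or additional covariance information, and we leave both open for skewed supports.

## References

[1] B. Li, J. L. Mathieu, and R. Jiang, "Distributionally robust chance constrained optimal power flow assuming log-concave distributions," in *Power Systems Computation Conference*, 2018.

[2] R. E. Barlow and A. W. Marshall, "Bounds for distributions with monotone hazard rate, I and II," *Annals of Mathematical Statistics*, vol. 35, 1964.

[3] B. Grechuk, A. Molyboha, and M. Zabarankin, "Chebyshev inequalities with law-invariant deviation measures," *Probability in the Engineering and Informational Sciences*, vol. 24, 2010.

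[4] I. Pinelis, "Exact bounds on the distribution function of isotropic log-concave distributions," arXiv:2610.10289, 2026.

[5] B. Grechuk and M. Zabarankin, "Sharp Chebyshev inequalities for log-concave densities and distribution functions," arXiv:2612.03524, 2026.

[6] B. Letwin and V. Yaskin, "A generalization of Grünbaum's inequality," arXiv:2410.04741, 2024.

[7] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, pp. 359–412, 1993.

[8] M. Fradelizi and O. Guédon, "The extreme points of subsets of s-concave probabilities and a geometric localization theorem," *Discrete & Computational Geometry*, vol. 31, pp. 327–335, 2004.

[9] M. Fradelizi and O. Guédon, "A generalized localization theorem and geometric inequalities for convex bodies," *Advances in Mathematics*, vol. 204, 2006.

[10] S. W. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

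[11] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

[12] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.
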